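# Open Paths in Qualitative Probabilistic Networks with Binary and Multi-Valued Variables

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A qualitative probabilistic network constrains a distribution by attaching signs to the edges of a directed graph. Wellman's reduction and reversal rules derive further signs from these. The rules miss some valid conclusions, and reversal is known to be unsound for variables with more than two values. Once evidence is observed, what a network entails depends on which of its variables are binary.

This paper gives a path criterion for the influence of one variable on another, given any set of observations. Variables may have any prescribed finite domains, and the premises are signed influences and synergies, excluding assertions of exact additivity. The criterion is necessary for every query. It is also sufficient, with one case left open: the influencing variable is binary, and a confounding path enters a second binary variable that has its own route to the evidence.

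A companion criterion determines the entailed synergy of any two root variables, such as decisions, under arbitrary observations. Outside the open case, both signs are computable in polynomial time.

## 1. Introduction

Qualitative probabilistic networks (QPNs), introduced by Wellman [13], replace conditional probability tables by monotonicity constraints. His central results describe how influences change when a variable is reduced or an edge is reversed [13, Theorems 4.3 and 4.4], with corresponding rules for synergies [13, Theorems 7.3 and 7.6]. A query is answered by transforming the network until the desired relationship appears as an edge.

This procedure does not tell us what the premises imply. An ambiguous answer may be caused by the transformations themselves. A definite answer may be wrong, since Carter [1] has shown that reversal fails for multi-valued variables.

Here I characterize the implied signs directly, for variables with given finite domains. The characterization is exact for all influence queries except those singled out in Definition 3.3. In particular, it is exact whenever the influencing variable is a decision, has at least three values, or is unconfounded with the target. In these cases the graph, the observations, and the other domain sizes are unrestricted.

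### 1.1. Motivation

There are three reasons to want such a characterization.

(1) *Reliable answers.* Where the criterion is exact, a definite sign holds in every model, and an ambiguous sign comes with models exhibiting both directions.

(2) *Use of domain sizes.* Practical networks mix events with graded quantities. Binary variables support conclusions that fail for larger domains, including some that no sequence of reductions and reversals can reach.

(3) *Synergy after observation.* Reversal discards the synergies on the variable that acquires a new parent. The criterion identifies which synergies between roots survive conditioning.

### 1.2. Preview of the paper

Section 2 fixes the semantics and presents three examples. Section 3 defines open paths and their values. The main theorem and an inference algorithm appear in Section 4, and the countermodels in Section 5. Section 6 resolves the examples, and Section 7 treats synergy. The last two sections discuss earlier work and the remaining open case. Proofs are collected in Appendix A.

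## 2. Qualitative Probabilistic Networks

### 2.1. Networks and their models

A QPN $G$ is a finite directed acyclic graph whose vertices are variables. Each variable has a given finite, totally ordered domain. It is *binary* if it has two values and *multi-valued* if it has more. Every edge carries an influence sign from $\{+,-,?\}$, and every pair of parents of a variable carries a synergy sign from the same set.

A *model* of $G$ is a Bayesian network on this graph such that, for every variable $v$ and threshold $\tau$, the function $\Pr(v\ge\tau\mid\text{parents of }v)$ is

- nondecreasing in each parent signed $+$, and nonincreasing in each parent signed $-$;
- supermodular in each pair signed $+$, and submodular in each pair signed $-$.

These conditions hold for all values of the remaining parents, and the sign ? imposes nothing. They are Wellman's Definitions 3.4 and 7.2. A zero influence is an absent edge. I do not admit a zero synergy between two actual parents as a premise. Decision variables are roots. A utility can be represented by a binary sink, after rescaling it to lie in $[0,1]$.

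A *query* consists of a set $W$ of observed variables and two distinct variables $a,b\notin W$. We write $S^+(a,b\mid W)$ if

$$\Pr(b\ge\tau\mid a_1,w)\ \ge\ \Pr(b\ge\tau\mid a_0,w) \tag{1}$$

for all $\tau$, all $a_1>a_0$, and all assignments $w$ to $W$ for which both sides are defined. Reversing the inequality defines $S^-$. A statement is *entailed* if it holds in every model. The *entailed sign* is 0 if both $S^+$ and $S^-$ are entailed, $+$ or $-$ if just that one is, and ? otherwise.

Signs combine by the usual product $\otimes$ and sum $\oplus$. Thus a sum of nonzero signs is $+$ or $-$ when all its terms have that sign, 0 when it is empty, and ? otherwise.

Throughout, *edges leaving $W$ are deleted*, so that observed variables are sinks. This does not affect entailment. Once $w$ is fixed it can be substituted into the children's tables, and conversely a child is always free to ignore a parent.

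### 2.2. Example: Three queries

All edges mentioned in this subsection are positive.

*Network A.* In Wellman's digitalis model, the dose $dig$ raises automaticity $aut$, which promotes fibrillation $vf$. We ask for the influence of $dig$ on $aut$, given $vf$ and the other parents of $aut$.

*Network B.* Four binary variables have edges $a\to c$, $u\to c$, $u\to w$ and $c\to w$. We ask for the influence of $a$ on $c$ given $w$.

*Network C.* The edges are $a\to m$, $m\to e$, $e\to w$, $u\to m$, $u\to e$, $m\to b$ and $e\to b$. We ask for the influence of $a$ on $b$ given $w$.

## 3. Open Paths Defined

### 3.1. Path notation

A *path* has distinct vertices and may traverse edges in either direction. It *enters* a vertex if one of its edges points to that vertex, and the vertex is a *collider* if two do. A path without colliders has exactly one vertex that it does not enter, called its *top*. A vertex is *grounded* if it has a directed path, possibly of length zero, to $W$.

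**Definition 3.1** (*Open path*). A *tail* at a vertex $v$ of a path is a directed path from $v$ to $W$, possibly of length zero, that meets the path only in $v$. A path is *open* if it has a tail at each collider.

This is stricter than d-connection, which lets the route from a collider to the evidence cross the path. The two notions agree about whether a connection exists, but can disagree about its sign.

**Lemma 3.1.**

(1) *Let $H$ be a connected subgraph within which every vertex is grounded. Choose one outgoing edge of $H$ at each unobserved vertex. Some spanning tree of $H$ contains the chosen edges. In any such tree, every path between unobserved vertices is open, with pairwise disjoint tails at its colliders.*

(2) *Two unobserved variables are d-connected given $W$ iff an open path joins them.*

(3) *If an open path has a collider, then its union with its tails contains an open path with the same ends that has a collider and pairwise disjoint tails.*

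### 3.2. The value of a path

**Definition 3.2** (*Leaks and values*). A *leak* on a path from $a$ to $b$ is a multi-valued vertex that the path enters and that either is $a$ or has a tail. The *value* $val(\pi)$ of an open path $\pi$ is ? if it has a collider or a leak. Otherwise it is the product of the edge signs. Put

$$\sigma(a,b\mid W)=\bigoplus_{\pi\text{ open from }a\text{ to }b} val(\pi). \tag{2}$$

**Definition 3.3** (*Exceptional query*). A *confounding path* is a collider-free path from $a$ to $b$ whose top is neither $a$ nor $b$. A query is *exceptional* if $a$ is binary and some confounding path enters a binary variable, other than $a$, at which it has a tail.

A query is never exceptional if $a$ is multi-valued, if $a$ is a root, or if there is no confounding path. Nor is it exceptional if $W$ contains all its own ancestors, as when $W$ is empty.

## 4. Indirect Relationships

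### 4.1. The entailed sign

**Theorem 4.1.** *Let $G$ be a QPN with given finite domains.*

(1) *For every query and $\delta\in\{+,-\}$, $G$ entails $S^\delta(a,b\mid W)$ only if $\sigma(a,b\mid W)\in\{\delta,0\}$.*

(2) *If the query is not exceptional, the converse holds, so the entailed sign equals $\sigma(a,b\mid W)$.*

### 4.2. Influences of a root

The main work lies in the case where the influencing variable is a root. For the induction we need more general targets. A *terminal* is an added unobserved sink whose value is a real function of its parents. Its edges are signed according to the monotonicity of that function.

**Lemma 4.2.** *Let $t$ be an unobserved root and $\beta$ a terminal. Let $Y$ be a connected subgraph containing neither, within which every vertex is grounded, and which contains a child of $t$ and a parent of $\beta$. Consider the graph formed by $Y$ and its edges from $t$ and to $\beta$. If all open paths from $t$ to $\beta$ in this graph are directed, then there is at least one, and some vertex of $Y$ lies on them all.*

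**Theorem 4.3.** *Let $t$ be an unobserved root and $\beta$ a terminal. If every open path from $t$ to $\beta$ has value $+$, then $E[\beta\mid t,w]$ is nondecreasing in $t$ in every model.*

The proof works at the last vertex $c$ supplied by Lemma 4.2, which turns out to be binary. The difficulty is that a parent of $c$ may be linked to its descendants, as $u$ is in Network C. Then $c$ does not screen $t$ from $\beta$, and signs cannot simply be chained. This can happen only when there is an edge $c\to\beta$. We remove that edge by fixing the corresponding argument of $\beta$. It is fixed high if raising $t$ makes the evidence more likely, and low otherwise.

### 4.3. Common causes

For binary $a$, a path that enters $a$ can have a definite sign. The next result handles the confounding paths of a non-exceptional query.

**Lemma 4.4.** *Let $\alpha$ and $\beta$ be terminals. Suppose every open path between them is collider-free, has sign product $+$, and enters no grounded vertex. Then $\operatorname{Cov}(\alpha,\beta\mid w)\ge0$ in every model.*

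### 4.4. Computing the sign

The sum (2) can have exponentially many terms, but they need not be listed.

**Theorem 4.5.** *In a network with $n$ vertices and $e$ edges, the entailed sign of a non-exceptional query is computable in $O(n^2(n+e))$ time. If $a$ is multi-valued or a root, $O(n(n+e))$ time suffices.*

## 5. Necessity Results

Every term of (2) can be realized on its own.

**Theorem 5.1.** *Let $\pi$ be an open path from $a$ to $b$, and let $\varepsilon\in\{+,-\}$ satisfy $val(\pi)\in\{\varepsilon,?\}$. There is a model, using only edges of $\pi$ and of its tails, in which*

$$\Pr(b\ge\tau\mid a_1,w)-\Pr(b\ge\tau\mid a_0,w)$$

*is nonzero with sign $\varepsilon$ for some $w$ and $a_1>a_0$. Here $\tau$ is the greatest value of $b$.*

The construction at a leak needs only three values. Consequently, the entailed sign of a non-exceptional query depends on the domains only through the set of binary variables.

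## 6. Back to the Examples

In Network A the only open path is $dig\to aut$, and $aut\to vf$ is a tail. The entailed sign is $+$ if $aut$ is binary and ? otherwise. To see the failure, let automaticity be equally likely low or high under a small dose, and equally likely medium or high under a large one. Let fibrillation occur unless it is low. Among fibrillating patients, the larger dose reduces the probability of high automaticity from 1 to $1/2$. Clause (4) of Wellman's reversal rule returns $+$ regardless of the domain.

In Network B the only path from $a$ to $c$ is the direct edge, so $+$ is entailed. Wellman's rules cannot derive it. The variable $u$ has two children, so a derivation must begin with one of the three legal reversals.

- Reversing $a\to c$ creates the path $a\leftarrow u\to c$, whose first edge is signed ?.
- Reversing $u\to c$ creates the open path $a\to u\to w\leftarrow c$.
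- Reversing $c\to w$ creates the open path $a\to w\leftarrow u\to c$.

By Theorem 4.1(1), none of the resulting networks entails the positive influence. No sound continuation can recover it.

In Network C the path $a\to m\leftarrow u\to e\to b$ is d-connecting and has a collider, so a sum over d-connecting paths would be ambiguous. It is not open, because the only route from $m$ to $w$ passes through $e$. The entailed sign is therefore $+$ when $m$ and $e$ are binary, even if the edges out of $u$ are changed to ?. If either $m$ or $e$ is multi-valued, a leak makes the sign ambiguous.

## 7. Qualitative Synergy

### 7.1. Synergy notation

Let $a$ and $a'$ be distinct roots and $b$ a third variable, none of them observed. Their synergy on $b$ given $W$ is positive if every $\Pr(b\ge\tau\mid a,a',w)$ is supermodular in $(a,a')$ wherever it is defined. It is negative if these functions are submodular. The entailed sign is defined as before.

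An *evidence component* is a connected component of the subgraph on the grounded vertices other than $a$ and $a'$. It is *shared* if it contains a child of $a$, a child of $a'$, and either $b$ or an ancestor of $b$.

**Definition 7.1** (*Junction*). A *junction* consists of an ungrounded vertex $m$ with parents $p$ and $p'$, disjoint open paths $\pi$ from $a$ to $p$ and $\pi'$ from $a'$ to $p'$, and a directed path $\rho$ from $m$ to $b$. Paths of length zero are allowed and have value $+$. If $\delta$ is the synergy sign of $p$ and $p'$ on $m$, the junction has value

$$val(\pi)\otimes val(\pi')\otimes\delta\otimes val(\rho).$$

### 7.2. The entailed synergy

**Theorem 7.1.** *The entailed synergy of roots $a$ and $a'$ on $b$ given $W$ is ? if some evidence component is shared. Otherwise it is the sum of the values of all junctions. It is computable in polynomial time.*

With nothing observed, the digitalis model has two junctions from dose and calcium to utility, both negative. This recovers the conclusion of [13, Section 7.7]. If we also observe a monitor of automaticity, its component is shared and the conclusion is no longer entailed, whatever the domains.

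## 8. Related Work

### 8.1. Inference in qualitative networks

Wellman noticed that reversals lose information and examined the issue further in [14]. Druzdzel and Henrion [3] introduced sign propagation along trails, which was refined in [8, 12]. The idea of summing signs over connecting paths is theirs. Formula (2) differs in which paths it counts and in its treatment of leaks, and it comes with a converse.

Carter [1] showed that influences between multi-valued variables are not symmetric, so that both reversal and sign propagation can give false answers. He raised the question of what can still be deduced. For influence statements, Theorem 4.1 answers it outside the exceptional case.

Related questions become intractable when numbers are present. See [9] for monotonicity in numeric networks and [2] for semi-qualitative networks.

### 8.2. Monotone effects and independence

The closest sufficient conditions that I know are those of VanderWeele and Robins [10, 11]. They obtain stochastic monotonicity from positive directed paths when the conditioning set consists of non-descendants that block the back-door paths. They also give a path rule for the sign of a covariance. Theorem 4.3 allows observed descendants, and its hypothesis is necessary. Lemma 4.4 is a conditional variant of their covariance rule, proved by the conditioning argument familiar from the theory of association [4].

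Countermodels supported on a path and its tails come from the completeness theory of d-separation [5], and parts (2) and (3) of Lemma 3.1 are standard there. The polynomial argument used to combine two dependences in Theorem 7.1 follows Meek [6].

## 9. Conclusion

### 9.1. Summary

For QPNs with given finite domains and no premises of exact additivity, the results are these:

- No influence stronger than the sum over open paths is ever entailed.
- That sum is the entailed sign for every non-exceptional query.
- Shared components and junctions determine the entailed synergy of any two roots.
- The entailed signs in the last two items are computable in polynomial time.

### 9.2. Discussion

I have neither a proof of sufficiency nor a counterexample for exceptional queries. Theorem 4.1(1) settles those whose sum is ?, so the question remains only when the sum is $+$ or $-$.

Richer premises would need a different treatment of colliders. Exact additivity and product synergy [15] can give a collider a definite sign, whereas Theorem 5.1 relies on both signs being available.

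## Appendix A. Proofs

Two standard devices are used below.

*Positivity.* In proving entailment we may assume that all tables are strictly positive. Mixing each table with the uniform one preserves the constraints, and defined conditional probabilities are recovered in the limit.

*Clamping.* For an unobserved variable $c$, let $G^c$ be $G$ without the edges leaving $c$. Let $\Pr_i$ be the model of $G^c$ in which the former children of $c$ read the constant $i$. Then

$$\Pr(\cdot\mid c=i,w)=\Pr\nolimits_i(\cdot\mid c=i,w).$$

On the other variables, $\Pr_i(\cdot\mid w)$ is the distribution obtained by making $c$ a root with value $i$. The open paths from $c$ in $G^c$ are the open paths from $c$ in $G$ that enter $c$. If none of them ends in a given set of variables, then by Lemma 3.1(2) and d-separation the two distributions agree on that set. This is Pearl's rule for exchanging actions and observations [7].

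**Lemma 3.1** (*Spanning trees and open paths*).

**Proof.** (1) An acyclic graph with out-degrees at most one is a forest, so the chosen edges extend to a spanning tree. Following chosen edges from any vertex leads to $W$. From an unobserved collider, this route starts with an edge that is not on the path. In a tree it can therefore neither return to the path nor meet the route from another collider.

(2) An open path is d-connecting, and a collider-free path is open. Given a d-connecting path with a collider, let $x$ and $x'$ be its first and last grounded vertices. Everything between them is grounded, and the two outer portions are directed toward the ends. Apply (1) to the component of grounded vertices containing $x$ and $x'$, and replace the middle portion by the tree path. The tails are grounded and so miss the outer portions.

(3) Let $s$ and $s'$ be the tops of the portions before the first collider and after the last. Apply (1) to the subgraph consisting of the path from $s$ to $s'$ and the tails of its colliders. Both $s$ and $s'$ are roots of this subgraph, so the tree path between them has a collider. Reattach the outer portions. □

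**Lemma 4.2** (*A vertex common to all directed paths*).

**Proof.** Lemma 3.1(1), applied to $Y$ together with $t$, gives an open path from $t$ to a parent of $\beta$. Its extension to $\beta$ is directed by hypothesis.

Suppose no vertex of $Y$ lies on all directed paths. By Menger's theorem, two of them have disjoint nonempty interiors $P_1,P_2\subseteq Y$. Choose the spanning tree of Lemma 3.1(1) for $Y$ so that it contains the edges of $P_1$ and $P_2$. Let $Q$ be the shortest tree path joining $P_1$ to $P_2$.

Attach $t$ as a leaf at the start of $P_1$. The path from $t$ along $P_1$, across $Q$, and along $P_2$ to $\beta$ is then open. So is the path obtained by exchanging the indices. These two paths traverse $Q$ in opposite directions, so they cannot both be directed. □

**Theorem 4.3** (*Monotonicity in a root*).

**Proof.** It suffices to compare two values of $t$, written 0 and 1. Every directed path from $t$ to $\beta$ is open and hence positive. For a vertex $v$ on such a path, all directed paths from $t$ to $v$ therefore have the same sign. Reverse the order of the domain of $v$ whenever that sign is negative. The hypothesis becomes:

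(H) Every open path from $t$ to $\beta$ is directed, has no leak, and has only positive edges.

Call the vertices other than $t$ and $\beta$ *inner*. We use induction on the number of inner vertices, and then on the number of edges. Deleting vertices or edges preserves (H).

*Step 1: Ungrounded vertices.* Suppose some inner vertex is ungrounded, and take the last one, $v$, in a topological order. Its only possible child is $\beta$. If it has no child, delete it. Otherwise average $\beta$ over the table of $v$, so that the parents of $v$ become parents of $\beta$.

The average is nondecreasing in each parent that is $t$ or a descendant of $t$, by stochastic dominance. This is Wellman's reduction rule. An open path ending with a new edge lifts to one through $v$, with the same tails. So (H) is preserved and induction applies. We may now assume that all inner vertices are grounded.

*Step 2: Components.* Given $t$ and $w$, the components of the subgraph of inner vertices are independent. Let each component, and $\beta$ itself, read a separate copy of $t$, and raise the copies one at a time. Raising the copy read by $\beta$ cannot lower the expectation. When raising the copy read by a component, hold the other components fixed. Nothing changes unless that component contains both a child of $t$ and a parent of $\beta$.

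We may thus assume that the inner vertices form a single such component $Y$ and that there is no edge $t\to\beta$.

*Step 3: Structure.* By Lemma 4.2 there is a last vertex $c\in Y$ lying on all directed paths from $t$ to $\beta$. Consider the vertices of $Y-\{c\}$ that have a directed path to $W$ avoiding $c$. Call the components of this set *branches*, and let $N$ be the rest of $Y-\{c\}$. The definitions give three facts.

(i) Each vertex of $N$ is an ancestor of $c$, and its children lie in $N\cup\{c,\beta\}$.

(ii) The parents of a vertex in a branch lie in that branch or in $\{t,c\}$.

(iii) A directed path leaving $c$ stays in one branch until it ends or reaches $\beta$.

Let $K$ be the union of the branches that contain a child of $t$. Let $U$ consist of $K$ and those vertices of $N$ that are descendants of $K\cup\{t\}$. Children of $U\cup\{t\}$ lie in $U\cup\{c,\beta\}$. In particular, every directed path from $t$ to $c$ has its interior in $U$.

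*Claim A. No vertex of $U$ is a parent of $\beta$, and $c$ has no child in $K$.*

By Lemma 3.1(1), an open path within $K\cup\{t\}$ joins $t$ to any unobserved vertex of $K$. Appending directed edges reaches any vertex of $U-K$. A parent of $\beta$ in $U$ would thus give an open path from $t$ to $\beta$ avoiding $c$. By (H) this path is directed, contrary to the choice of $c$.

It follows from (iii) that directed paths from $c$ to $\beta$ avoid $U$. If $c$ had a child in $K$, apply Lemma 3.1(1) to that branch together with its edges from $t$ and from $c$. We get an open path from $t$ to $c$ that does not enter $c$. Extending it by a directed path to $\beta$ contradicts (H).

*Claim B. Either $c$ is a parent of $\beta$, or directed paths from $c$ to $\beta$ run through at least two branches. Moreover, $c$ is binary.*

Suppose all these paths run through one branch. That branch is disjoint from $U$ by Claim A. Open paths from $c$ to $\beta$ that leave $c$ and run, with their tails, in this branch can be prefixed by a directed path from $t$. They are therefore directed. Lemma 4.2 now gives a vertex later than $c$ on all directed paths, a contradiction.

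Next take a directed path from $c$ to $W$. It runs in one branch, outside $U$, and by the first assertion some directed path from $c$ to $\beta$ avoids that branch. Hence some directed path from $t$ to $\beta$ has a tail at $c$. As there are no leaks, $c$ is binary. Write its values as 0 and 1.

*Step 4: The case $U\neq\emptyset$.* Let $\xi$ denote the parents of $U\cup\{c\}$ outside $U\cup\{t\}$. By (ii) and Claim A, the tables of $K$ involve only $K$ and $t$. Every observed vertex of $U$ is in $K$, and no child of $U$ lies outside $U\cup\{c\}$. Summing the product of the tables of $U\cup\{c\}$ over the unobserved variables of $U$ therefore gives

$$z(t)\,\theta(c\mid t,\xi),$$

where $z(t)$ is the probability of the evidence in $K$ and $\theta$ is a conditional distribution. The factor $z(t)$ cancels from $E[\beta\mid t,w]$.

Fix $\xi$, and consider the network on $U\cup\{t\}$ with terminal $\Pr(c=1\mid\text{parents of }c)$. Its open paths extend to $\beta$ along a directed path from $c$, which avoids $U$. So it satisfies (H), and by induction $\theta(1\mid t,\xi)$ is nondecreasing in $t$.

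Form $G'$ by deleting $U$ and giving $c$ the table $\theta$, with a positive edge from $t$ and edges signed ? from $\xi$. It remains to check (H) for $G'$. An open path in $G'$ starts with $t\to c$, so its tails use no new edges. Fix a directed path $P$ from $t$ to $c$ in $G$.

If the open path continues along an edge leaving $c$, substitute $P$ for its first edge. The result is open in $G$ and retains all colliders and leaks.

Suppose instead that it continues $c\leftarrow u$, with $u$ in $\xi$. In $G$ there is a directed path from $u$ to $c$ with interior in $U$. Let $m$ be its first vertex on $P$. Replace $t\to c\leftarrow u$ by the two directed paths into $m$. The collider $m$ has a tail, namely the rest of $P$ followed by the tail at $c$. This contradicts (H).

Thus $G'$ satisfies (H), and induction finishes this case.

In the two remaining cases $U$ is empty, so $c$ is the only child of $t$. For an assignment $x$ to the unobserved inner variables, put $\mu_j(x)=\Pr(x,w\mid t=j)$ and $\nu=\mu_1-\mu_0$. Only the table of $c$ involves $t$, and $c$ is binary. Hence

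$$\nu(x)\ge0\ \text{ where }c=1,\qquad \nu(x)\le0\ \text{ where }c=0. \tag{A.1}$$

*Step 5: $U=\emptyset$ and $c$ is a parent of $\beta$.* Let $f$ be the function defining $\beta$, and let $f_i$ be $f$ with its argument $c$ fixed at $i$. Then $f_0\le f\le f_1$. Write $Z_j$ for the total mass of $\mu_j$, write $E_j$ for expectation under $\mu_j/Z_j$, and put $\nu(h)=\sum_x\nu(x)h(x)$. For any function $h$,

$$Z_1(E_1h-E_0h)=\nu(h)-(Z_1-Z_0)E_0h. \tag{A.2}$$

Choose $i=1$ if $Z_1\ge Z_0$, and $i=0$ otherwise. Take $h=f-f_i$.

If $i=1$, then $h\le0$ and $h$ vanishes where $c=1$. If $i=0$, then $h\ge0$ and $h$ vanishes where $c=0$. In both cases $\nu(h)\ge0$ by (A.1), and $(Z_1-Z_0)E_0h\le0$. So (A.2) gives

$$E_1f-E_0f\ \ge\ E_1f_i-E_0f_i.$$

The right side is nonnegative by induction, applied to the network without the edge $c\to\beta$.

*Step 6: $U=\emptyset$ and $c$ is not a parent of $\beta$.* Suppose an open path $\rho$ from $c$ to $\beta$ enters $c$. It has no collider in $N$, since a tail there would meet $c$. By (i), passing from one branch to another through $N$ requires such a collider. So $\rho$ meets at most one branch. By Claim B, $c$ has a directed path to $W$ in another branch. Prefixing $t\to c$ to $\rho$ then gives an open path with a collider, contrary to (H).

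There is thus no such $\rho$, and $\{t,c\}$ is d-separated from $\beta$ in $G^c$. By clamping, $E[\beta\mid t,c,w]=F(c)$, where $F$ is the conditional expectation in the network with $t$ deleted and $c$ made a root. That network satisfies (H), since its open paths can be prefixed by $t\to c$. By induction $F(1)\ge F(0)$. Finally, (A.1) shows that $\Pr(c=1\mid t,w)$ is nondecreasing in $t$. □

**Lemma 4.4** (*Nonnegative covariance*).

**Proof.** First we show that if $v$ lies on an open path $\pi$ between the terminals, then all directed paths from $v$ to either terminal have the same sign, $+$ or $-$. Use backward induction in a topological order. The claim is trivial for a terminal. Otherwise, say $\pi$ descends from $v$ to $\alpha$ with sign $\varepsilon$. Let a directed path $\rho$ from $v$ to a terminal first return to $\pi$ at $x$.

Follow $\rho$ to $x$, and then follow $\pi$ downward. If this route ends at $\alpha$, it can replace the part of $\pi$ below $v$. If it ends at $\beta$, it combines with that part to form an open path with top $v$. In either case its sign is $\varepsilon$. The claim at $x$ shows that $\rho$ also has sign $\varepsilon$.

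Now use induction on the number of vertices. If there is no open path, the terminals are independent given $w$. Otherwise choose an open path $\pi$ whose top $s$ is earliest in a topological order.

Let $\rho$ be any open path from $s$ to a terminal, first returning to $\pi$ at $x$. The vertex $x$ is an ungrounded descendant of $s$, so it lies on the final descending portion of $\rho$, after all colliders. Replace the part of $\pi$ between $s$ and $x$ by that of $\rho$. The new path is open, because the tails of $\rho$ are grounded and avoid $s$.

It follows that $\rho$ has no collider. By the choice of $s$, it does not enter $s$, so it is directed. Its second vertex is entered by the new path and is therefore ungrounded. Hence $\rho$ has no leak.

By the first claim, clamping, and Theorem 4.3, the functions $E[\alpha\mid s,w]$ and $E[\beta\mid s,w]$ are monotone in the same direction. Their covariance is nonnegative. Clamping also shows that, given $s$, the terminals are distributed as in a model of the network with $s$ deleted. By induction their conditional covariance is nonnegative. The law of total covariance completes the proof. □

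**Theorem 5.1** (*Realizing the value of a path*).

**Proof.** A variable *carries a bit* if it takes only its least and greatest values. Unless stated otherwise, a child *reads* from a parent the indicator that the parent has its greatest value, complemented if the edge is negative. An edge signed ? may be treated as having either sign. A child *copies* if it carries the bit it reads. All unused variables carry independent fair bits. A table that depends on only one parent satisfies every synergy constraint.

*No collider.* Let the top carry a fair bit, and let the other vertices of $\pi$ copy. The resulting difference has the sign of the product of the edges. Both signs are available if some edge is signed ?. This settles paths without leaks.

*A leak but no collider.* Let $v$ be a leak, with least, intermediate and greatest values $v_0<v_1<v_2$. Modify the preceding model as follows. If $v$ reads $x=0$ from its parent on $\pi$, it is uniform on $\{v_0,v_2\}$. If it reads $x=1$, it is uniform on $\{v_1,v_2\}$. This respects stochastic dominance.

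If $v=a$, then $\Pr(x=1\mid a)$ takes the successive values $0,1,\frac12$. The bit of $b$ is $x$ or its complement, so both signs occur.

Otherwise, let the tail at $v$ transmit the indicator of $v>v_0$, and observe the value meaning that this event occurred. The probability of $v=v_2$ is now 1 when $x=0$ and $\frac12$ when $x=1$. The sign is opposite to that of the copying model, so both are realized.

*A collider.* By Lemma 3.1(3), assume the tails are disjoint. Let the tails copy, so that $w$ determines the bits of the colliders. Between consecutive colliders, and on the two outer portions of the path, let the top carry a fair bit and the other vertices copy.

At a collider, let the probability of bit 1 be $\frac14+\frac12\gamma$, where $\gamma$ is the conjunction or the disjunction of the two bits read. Both choices respect the influence signs. Their mixed differences are opposite, so at least one respects the synergy sign. Up to a positive factor, the likelihood matrices for the collider's values 1 and 0 are

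$$\begin{pmatrix}1&1\\1&3\end{pmatrix},\ \begin{pmatrix}3&3\\3&1\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}1&3\\3&3\end{pmatrix},\ \begin{pmatrix}3&1\\1&1\end{pmatrix}.$$

In either pair the determinants are nonzero and of opposite sign. Given $w$, the joint table of the two end bits is proportional to a product of such matrices and permutation matrices. The sign of its determinant is the sign of the required difference. Changing the observation for one collider reverses it. □

**Theorem 4.1** (*The entailed sign*).

**Proof.** Part (1) follows from Theorem 5.1. For part (2), if $\sigma=0$ then $a$ and $b$ are d-separated. Reversing the order of $b$ exchanges $+$ and $-$, so assume $\sigma=+$.

Add the terminal $\beta=\mathbf 1\{b\ge\tau\}$. Let $E_i$ denote expectation under $\Pr_i$ in $G^a$. Theorem 4.3, applied with $a$ made a root, shows that $E_i[\beta\mid w]$ is nondecreasing in $i$. If $a$ is multi-valued, no open path enters it, since it would be a leak. Clamping then proves (1).

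Let $a$ be binary. We claim that $\operatorname{Cov}(a,\beta\mid w)\ge0$ under each $\Pr_i$. Add to $G^a$ a terminal $\alpha$ equal to $a$.

If there is no confounding path, every open path between $a$ and $b$ in $G^a$ is directed from $b$ to $a$. Clamping at $b$ and Theorem 4.3 show that $\Pr_i(a=1\mid b,w)$ is nondecreasing in $b$, which gives the claim.

Now suppose there is a confounding path. No such path enters a vertex $v$ that is grounded in $G^a$. For otherwise, follow a directed path from $v$ to $W$ in $G^a$, and take its last vertex $x$ on the confounding path. Then $x\ne a$, there is a tail at $x$, and $x$ is not the top, by acyclicity. Either $x$ is a leak or the query is exceptional, and both are excluded.

In particular, $b$ and its descendants are ungrounded in $G^a$. So no open path between $\alpha$ and $\beta$ enters a grounded vertex, and Lemma 4.4 gives the claim.

We conclude that

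$$E[\beta\mid a=1,w]\ \ge\ E_1[\beta\mid w]\ \ge\ E_0[\beta\mid w]\ \ge\ E[\beta\mid a=0,w].\qquad\square$$

**Theorem 4.5** (*Complexity*).

**Proof.** It suffices to test $S^+$. For a root, first check that all directed paths to the terminal are positive. Then carry out Steps 1–6 of the proof of Theorem 4.3 on the graph alone, checking the following facts directly:

- a directed path and the vertex $c$ exist in Step 3;
- Claim A holds, and $c$ is binary;
- in Step 6, $c$ is d-separated from the terminal in $G^c$.

These are the only consequences of (H) that the probabilistic argument uses. If all checks succeed, monotonicity is entailed. If one fails, (H) fails for that instance and hence for the original, so $S^+$ is not entailed by Theorem 4.1(1).

Each step takes $O(n+e)$ time, using graph search and linear-time d-separation [5], with Step 1 performed for all ungrounded vertices together. No instance has more edges than its parent. Each step removes inner vertices, partitions them between smaller instances, or deletes one of the edges $t\to\beta$ and $c\to\beta$. At most two steps of the last kind occur in succession. There are thus $O(n)$ steps in all.

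For multi-valued $a$, also test that $a$ and $b$ are d-separated in $G^a$. For binary $a$ with no confounding path, check in $G^a$ that no open path between them enters $b$, and run the root test from $b$.

In the remaining case, follow the induction of Lemma 4.4 in $G^a$. Each round finds the earliest vertex $s$ with internally disjoint directed paths to the two terminals, using two flow augmentations per vertex. It checks that no open path from $s$ to a terminal enters $s$, and that the root tests give a common direction. It then deletes $s$. When no such vertex remains, check that the terminals are d-separated.

There are at most $n$ rounds, each costing $O(n(n+e))$. As before, success proves entailment, and all checks succeed when $\sigma\in\{+,0\}$ and the query is not exceptional. □

**Theorem 7.1** (*The entailed synergy*).

**Proof.** *A shared component.* Let $Y$ be shared. Keep $Y$, one edge into it from each of $a$ and $a'$, and a directed path to $b$ that meets $Y$ only in its first vertex $u$. Let this path copy. Let the variables of $Y$ carry bits whose probabilities are affine in their parents' bits, with slopes of the prescribed signs. Such models satisfy all synergy constraints, and their parameters form a convex set with nonempty interior.

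Fix the observed bits, and substitute real numbers $r,r'\in[0,1]$ for the bits of $a,a'$. Put $Z=\Pr(w)$ and $M=\Pr(u\text{ has bit }1,w)$. Each is affine in $r$ and in $r'$ separately. Consider the conditions

$$Z(1,1)Z(0,0)\ne Z(1,0)Z(0,1),\qquad M(1,0)Z(0,0)\ne M(0,0)Z(1,0). \tag{A.3}$$

Each holds in some affine model. Take an open path from $a$ to $a'$, or from $a$ to $u$, by Lemma 3.1(1). Use copying as in Theorem 5.1, with probability $(1+x+x')/4$ at a collider reading $x$ and $x'$. Both of its likelihood matrices are nonsingular.

The conditions (A.3) thus assert that two nonzero polynomials in the parameters do not vanish. They hold together at some interior point, where $Z>0$ on $[0,1]^2$. At that point,

$$\frac{\partial}{\partial r}\frac MZ=\frac{D(r')}{Z(r,r')^2},$$

where $D$ is a polynomial in $r'$ alone, and is nonzero by the second condition. If this derivative were independent of $r'$, then $Z$ would be a function of $r$ times a function of $r'$. The first condition rules this out.

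So $M/Z$ has a nonzero mixed difference on some rectangle. Rescaling the two input edges realizes that rectangle in an affine model. Complementing every bit, including the observed ones, gives an affine model with the same slopes and the opposite mixed difference. The entailed sign is ?.

Assume from now on that no component is shared.

*Necessity.* Take a junction. The grounded vertices of $\pi$ other than $a$, and all its tails, lie in a single evidence component, if there are any. That component contains a child of $a$ and an ancestor of $b$. The corresponding statement holds for $\pi'$, so the two paths remain disjoint when their tails are included. They also avoid $\rho$, whose vertices are $m$ and ungrounded descendants of $m$.

Apply Theorem 5.1 separately to $\pi$ and $\pi'$. Let $m$ carry the conjunction or disjunction of the bits it reads from $p$ and $p'$, and let $\rho$ copy. These two bits are independent given $a,a',w$. The mixed difference at $b$ is therefore a product of four nonzero factors, one for each factor in Definition 7.1. Every sign allowed by the junction's value is realized.

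*Sufficiency.* Suppose every junction has value $+$. The negative case is symmetric, and the empty case follows from both.

Starting from $\mathbf 1\{b\ge\tau\}$, average out the ungrounded vertices other than $a,a'$ in reverse topological order. Call the resulting function $g$. At each stage, let $d(p)$ and $y(p,p')$ be the influence and synergy signs of the current function. Wellman's reduction rules [13, Theorems 4.3 and 7.3] state that removing $v$ replaces $d(p)$ by $d(p)\oplus(\delta_{pv}\otimes d(v))$, and $y(p,p')$ by

$$y(p,p')\oplus(\delta_{pv}\otimes y(v,p'))\oplus(\delta_{p'v}\otimes y(p,v))\oplus(\delta_{pp'v}\otimes d(v)). \tag{A.4}$$

Here $\delta_{pv}$ and $\delta_{pp'v}$ are the given influence and synergy signs on $v$, taken to be zero for non-parents. By induction, the final $y(p,p')$ is the sum over junctions from $p,p'$ whose two input paths are directed and otherwise consist of removed vertices.

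Let $X$ consist of $a$ and the evidence components that contain both a child of $a$ and either $b$ or an ancestor of $b$. Define $X'$ likewise. These sets are disjoint, and the components are independent given $a,a',w$. Any other component either does not affect $g$ or is unaffected by $a,a'$, and may be held fixed.

For unobserved $p\in X$, let $s(p)$ be the sum of the values of the open paths from $a$ to $p$ within $X$. It is nonzero by Lemma 3.1(1). Define $s(p')$ for $p'\in X'$ in the same way. Splitting each input path at its last unremoved vertex shows that the sum over all junctions equals

$$\bigoplus_{p\in X,\ p'\in X'} s(p)\otimes s(p')\otimes y(p,p'). \tag{A.5}$$

Thus, whenever $y(p,p')\ne0$, both $s(p)$ and $s(p')$ are $+$ or $-$, and their product is $y(p,p')$.

Fix $a_1'>a_0'$. For an assignment $x$ to the unobserved variables of $X$, put

$$h(x)=E[g(x,X')\mid a_1',w]-E[g(x,X')\mid a_0',w].$$

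Let $\tilde x$ be obtained from $x$ by raising $p$. If $s(p)$ is ?, then $g(\tilde x,\cdot)-g(x,\cdot)$ is constant, so $h(\tilde x)=h(x)$. Otherwise, $s(p)[g(\tilde x,\cdot)-g(x,\cdot)]$ is either independent of $p'$ or monotone in it with sign $s(p')$, for each $p'\in X'$. Used as a terminal, this function gives every open path from $a'$ the value $+$. Theorem 4.3 shows that $h$ is monotone in $p$ with sign $s(p)$.

A second application of Theorem 4.3, with root $a$ and terminal $h$, shows that $E[h\mid a,w]$ is nondecreasing in $a$. This is the required supermodularity.

Finally, shared components are found by graph search, the signs $y$ by (A.4), and the signs $s$ by Theorem 4.5. Evaluating (A.5) then takes polynomial time. □
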